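\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that Cost Decreases with Degree\\
in a Class of Infinite Horizon LQG-GMFGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar, driftless, infinite horizon linear quadratic Gaussian (LQG) Graphon
Mean Field Game (GMFG) is studied on graphons of finite rank. If the initial
means equal a non-zero constant and the non-zero eigenvalues of the graphon
coincide, the equilibrium cost of a node is shown to be a strictly decreasing
function of its degree. This contains the theorem of \citet{FGC} that matches
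strict local maxima of the degree with strict local minima of the cost, whose
eigenvalue hypothesis, as printed, holds for no non-zero graphon. The proof
combines an identity comparing two nodes with the sign of the tracking error,
and takes no derivative with respect to the node. The finite rank Nash values
are also obtained, with a sign error corrected, and an example shows that the
eigenvalue hypothesis cannot simply be dropped.
\end{abstract}

\section{Introduction}

Graphon Mean Field Games, introduced in \citet{CH18,CH21}, describe large
populations of competing agents placed on dense networks. Linear quadratic
models are solved in, for example, \citet{GFC,GCH,ACL,LS}, and nodes at which
the equilibrium cost is stationary are studied in \citet{FCH}. The closest work
to this paper is \citet{FGC}, referred to below as FGC. Its main theorem
(Proposition~8 there) assumes a finite rank graphon, constant non-zero initial
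means, and conditions on the eigenvalues and eigenfunctions. It asserts that a
node at which all the eigenfunctions have positive second derivative is a
strict local maximum of the degree if and only if it is a strict local minimum
of the cost. The argument solves three coupled families of differential
equations with conditions at infinity, expands the cost, and differentiates the
result twice with respect to the node. Nash values and their local minima are
also the subject of the later article \citet{FGCH}. Its text was not available
for this work, and all comparisons below concern FGC.

The proof given here has three steps. One completion of squares solves the
control problem. One integration by parts expresses the difference between the
costs at two nodes through their mean tracking errors. A power series with
non-negative coefficients gives the sign of these errors. The theorem is then
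read off, without using a closed formula for the cost.

One point about the statement must be made at the outset. Assumption (A5) of
FGC requires certain sums to equal $\rho/2$, where $\rho$ is the discount rate,
but these sums are always at least $\rho$. Read literally, the theorem is
therefore vacuous for non-zero graphons. We make no use of this. We ask only
that the sums have \emph{some} common value, which means that the non-zero
eigenvalues coincide. This is weaker than (A5) and holds, for instance, for
every rank one graphon. With this condition, finite rank and constant non-zero
initial means, Theorem~\ref{thm:main} orders all pairs of nodes, and the other
hypotheses of FGC are not needed.

The tools are classical. Completion of squares is the standard approach to LQG
tracking (see \citealp{HCM} for its mean field setting). Expansion in graphon
eigenfunctions follows \citet{GFC,GCH}, and the decay rates below are those
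found in FGC. The comparison identity is an exact form of the envelope theorem
for quadratic costs, and the positivity argument is an elementary case of
subordination in the sense of \citet{Bochner}. The contribution of this paper
is their use to compare nodes.

We now describe the model, which is that of FGC. A graphon is a symmetric
measurable function $g:[0,1]^2\to[0,1]$. It acts on functions by
$(gv)(\alpha)=\int_0^1g(\alpha,\beta)v(\beta)\,d\beta$. Each node
$\alpha\in[0,1]$ carries an infinite cluster of agents, represented by one
agent with state
\begin{equation}\label{eq:state}
dx^\alpha_t=bu^\alpha_t\,dt+\sigma\,dw^\alpha_t,\qquad
x^\alpha_0\sim\mathcal N(m^\alpha,\nu^2).
\end{equation}
Here $w^\alpha$ is a Brownian motion for a filtration to which $x^\alpha$ is
adapted, $b\neq0$, $\sigma\ge0$, $\nu>0$, and $m:\alpha\mapsto m^\alpha$ is
square integrable. Given a deterministic mean field $z^\alpha$, the agent
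minimizes
\begin{equation}\label{eq:cost}
J(u^\alpha,z^\alpha)=\E\int_0^\infty e^{-\rho t}
\big[r(u^\alpha_t)^2+(x^\alpha_t-z^\alpha_t)^2\big]dt,\qquad r,\rho>0.
\end{equation}

\section{The LQG-GMFG Problem}

\subsection{Best Responses}

A control is admissible if it is progressively measurable and
$\E\int_0^\infty e^{-\rho t}u_t^2\,dt<\infty$. An \emph{equilibrium} is a
bounded measurable flow $(\alpha,t)\mapsto z^\alpha_t$, continuous in $t$,
whose optimal states $x^{\alpha,o}$ satisfy the consistency condition
\begin{equation}\label{eq:consistency}
z^\alpha_t=\int_0^1g(\alpha,\beta)\,\E[x^{\beta,o}_t]\,d\beta,
\qquad \alpha\in[0,1],\ t\ge0.
\end{equation}
The minimal cost at node $\alpha$ in equilibrium, or Nash value, is written
$J(\alpha)$. Put $c=b^2/r$, let $\pi$ be the positive root of
$c\pi^2+\rho\pi=1$, and put $J_0=\pi(\nu^2+\sigma^2/\rho)$.

\begin{prop}\label{prop:response}
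Fix a node $\alpha$, omitted from the notation, and a bounded continuous mean
field $z$. Suppose that $y\in C^2([0,\infty))$, that $y$ and $\dot y$ are
bounded, and that
\begin{equation}\label{eq:euler}
\ddot y-\rho\dot y=c\,\eps,\qquad \eps:=y-z,\qquad y_0=m^\alpha.
\end{equation}
Then there is a unique optimal control, the optimal state has mean $y_t$, and
the minimal cost is
\begin{equation}\label{eq:value}
J_0+\int_0^\infty e^{-\rho t}\big(\dot y_t^2/c+\eps_t^2\big)dt.
\end{equation}
\end{prop}

\begin{proof}
Write $x=y+\eta$ and $u=\dot y/b+\tilde u$, so that
$d\eta=b\tilde u\,dt+\sigma\,dw$ and $\eta_0\sim\mathcal N(0,\nu^2)$. Let
$V=\pi\eta^2-2\dot y\eta/c$. By It\^o's formula and \eqref{eq:euler}, the drift
of $e^{-\rho t}V_t$ is $e^{-\rho t}D_t$, where
\[
D=-\rho\pi\eta^2+2\pi b\eta\tilde u+\pi\sigma^2-2\eps\eta-2(r/b)\dot y\tilde u.
\]
Since $1-\rho\pi=c\pi^2$,
\[
ru^2+(x-z)^2+D=\pi\sigma^2+\dot y^2/c+\eps^2+r(\tilde u+b\pi\eta/r)^2.
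\]
If $u$ has finite cost, then $\int_0^\infty e^{-\rho t}\E\eta_t^2\,dt<\infty$.
Hence $e^{-\rho T}\E\eta_T^2$, and with it $e^{-\rho T}\E V_T$, tends to zero
along some sequence $T\to\infty$. Multiply the last display by $e^{-\rho t}$,
integrate over $[0,T]$, take expectations, and pass to the limit along this
sequence. As $\E V_0=\pi\nu^2$, the cost of $u$ equals \eqref{eq:value} plus
\[
r\,\E\int_0^\infty e^{-\rho t}(\tilde u_t+b\pi\eta_t/r)^2dt.
\]
This term vanishes exactly for the feedback $\tilde u=-b\pi\eta/r$. Under that
feedback $d\eta=-c\pi\eta\,dt+\sigma\,dw$, so $\eta$ is centered with bounded
variance, and the control is admissible and has finite cost.
\end{proof}

\subsection{Equilibrium and Nash Values}

Assumptions carry the labels they have in FGC, and $\langle\cdot,\cdot\rangle$
is the inner product of $L^2([0,1])$.

\medskip
\noindent\textbf{Assumption (A2).} There are finitely many orthonormal
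functions $f_\ell$ and non-zero numbers $\lambda_\ell$ such that
$g(\alpha,\beta)=\sum_{\ell=1}^L\lambda_\ell f_\ell(\alpha)f_\ell(\beta)$ for
all $\alpha,\beta$.
\medskip

Because $0\le g\le1$, we have $|\lambda_\ell|\le1$, and
$f_\ell=gf_\ell/\lambda_\ell$ is bounded. Set
\[
v_\ell=\langle m,f_\ell\rangle f_\ell\quad(1\le\ell\le L),\qquad
v_0=m-\sum_{\ell=1}^Lv_\ell,\qquad \lambda_0=0.
\]
Then $gv_\ell=\lambda_\ell v_\ell$ at every node, for $0\le\ell\le L$. For
$|\tau|\le1$ define
\[
\theta(\tau)=\sqrt{\rho^2/4+c(1-\tau)},\qquad \xi(\tau)=\rho/2-\theta(\tau)\le0,
\]
and write $\theta_\ell=\theta(\lambda_\ell)$ and $\xi_\ell=\xi(\lambda_\ell)$.

\begin{prop}\label{prop:equilibrium}
Under (A2), the mean states and mean fields
\begin{equation}\label{eq:yz}
y^\alpha_t=\sum_{\ell=0}^Le^{\xi_\ell t}v_\ell(\alpha),\qquad
z^\alpha_t=\sum_{\ell=1}^L\lambda_\ell e^{\xi_\ell t}v_\ell(\alpha)
\end{equation}
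form an equilibrium, and for every $\alpha\in[0,1]$
\begin{equation}\label{eq:nash}
J(\alpha)=J_0+\sum_{k,\ell=0}^L
\frac{\xi_k\xi_\ell/c+(1-\lambda_k)(1-\lambda_\ell)}{\theta_k+\theta_\ell}\,
v_k(\alpha)v_\ell(\alpha).
\end{equation}
\end{prop}

\begin{proof}
The identity $\xi_\ell^2-\rho\xi_\ell=c(1-\lambda_\ell)$ gives \eqref{eq:euler}
at every node, and $\xi_\ell\le0$ gives the required bounds. By
Proposition~\ref{prop:response}, $y^\alpha$ is the mean of the optimal state,
so $z_t=gy_t$ is \eqref{eq:consistency}. Insert \eqref{eq:yz} in
\eqref{eq:value} and use $\rho-\xi_k-\xi_\ell=\theta_k+\theta_\ell$ to obtain
\eqref{eq:nash}.
\end{proof}

We record one consequence of \eqref{eq:euler}. If $h\in C^1([0,\infty))$, $h$
and $\dot h$ are bounded, and $h_0=0$, then
\begin{equation}\label{eq:weak}
\int_0^\infty e^{-\rho t}\big(\dot y_t\dot h_t/c+\eps_th_t\big)dt=0,
\end{equation}
because the integrand is the derivative of $e^{-\rho t}\dot y_th_t/c$.

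The flow $z$ in \eqref{eq:yz} is the one in Proposition~4 of FGC. The next two
remarks are not needed for the main proof.

\begin{remark}[Uniqueness]
There is no other equilibrium, by the monotonicity argument of \citet{LL}. Let
$\tilde z$ be an equilibrium, and define $\tilde y$ at each node by
\[
\dot{\tilde y}_t=-c\pi\tilde y_t+c\int_t^\infty e^{(t-s)/\pi}\tilde z_s\,ds,
\qquad \tilde y_0=m^\alpha.
\]
Then $|\tilde y_t|\le|m^\alpha|+\sup|\tilde z|$, the derivative of $\tilde y$
is bounded, and differentiating gives \eqref{eq:euler} for
$(\tilde y,\tilde z)$. Thus $\tilde z=g\tilde y$ by
Proposition~\ref{prop:response}. Take $h=y-\tilde y$ in \eqref{eq:weak} for
both solutions, subtract, and integrate over the nodes:
\[
\int_0^\infty e^{-\rho t}\big(\|\dot h_t\|^2/c+\|h_t\|^2
-\langle h_t,gh_t\rangle\big)dt=0.
\]
Since $\langle h_t,gh_t\rangle\le\|h_t\|^2$, we get $h\equiv0$ at almost every
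node. Hence $z-\tilde z=gh=0$ at every node.
\end{remark}

\begin{remark}[The formula in FGC]
Let $\bar\lambda_\ell=\lambda_\ell/(\theta_\ell+\theta_0)$. Substituting
$\theta_\ell=\theta_0-c\bar\lambda_\ell$,
$\xi_\ell=c(\bar\lambda_\ell-\pi)$,
$\lambda_\ell=2\theta_0\bar\lambda_\ell-c\bar\lambda_\ell^2$ and
$2\theta_0\pi=1+c\pi^2$ turns \eqref{eq:nash} into
\[
J(\alpha)=J_0+\pi(m^\alpha)^2-2m^\alpha\sum_{\ell=1}^L\bar\lambda_\ell v_\ell(\alpha)
+\sum_{k,\ell=1}^L
\frac{\lambda_k\lambda_\ell-c\bar\lambda_k\bar\lambda_\ell}{\theta_k+\theta_\ell}\,
v_k(\alpha)v_\ell(\alpha).
\]
Proposition~6 of FGC has $2/\rho-1/(\theta_k+\theta_\ell)$ in place of the
factor $1/(\theta_k+\theta_\ell)$. The difference comes from the proof of
Proposition~5 there, where the positive integral
$\int_0^\infty e^{(\xi_k+\xi_\ell-\rho)s}ds$ is evaluated as the negative number
$(\xi_k+\xi_\ell-\rho)^{-1}$. With that sign corrected, the two formulas agree.
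\end{remark}

\section{Minimal Cost and Maximal Degree Nodes}

\noindent\textbf{Assumption (A3).} The initial mean $m^\alpha$ is a constant
$m\neq0$.
\medskip

The degree of node $\alpha$ is
$\delta(\alpha)=\int_0^1g(\alpha,\beta)\,d\beta\in[0,1]$. Under (A2) and (A3),
\begin{equation}\label{eq:degree}
\delta=\sum_{\ell=1}^Ld_\ell,\qquad
z_t=m\sum_{\ell=1}^Le^{\xi_\ell t}d_\ell,\qquad\text{where }
d_\ell:=\lambda_\ell\langle1,f_\ell\rangle f_\ell.
\end{equation}

\begin{prop}\label{prop:compare}
Under (A2) and (A3), any two nodes $\alpha,\beta$ satisfy
\begin{equation}\label{eq:compare}
J(\beta)-J(\alpha)=\sum_{\ell=1}^L\kappa_{\alpha\beta}(\lambda_\ell)
\big(d_\ell(\alpha)-d_\ell(\beta)\big),
\end{equation}
where
\[
\kappa_{\alpha\beta}(\tau)=\int_0^\infty e^{(\xi(\tau)-\rho)t}\,
m(\eps^\alpha_t+\eps^\beta_t)\,dt,\qquad |\tau|\le1.
\]
Moreover, $\kappa_{\alpha\beta}(\tau)>0$ unless $\delta(\alpha)=\delta(\beta)=1$.
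\end{prop}

\begin{proof}
\textit{Step 1: the identity.} Let $h=y^\beta-y^\alpha$. Then $h_0=0$ by (A3),
and $\eps^\beta-\eps^\alpha=h+z^\alpha-z^\beta$. Factoring the differences of
squares in \eqref{eq:value} gives
\[
J(\beta)-J(\alpha)=\int_0^\infty e^{-\rho t}
\Big[(\dot y^\alpha+\dot y^\beta)\dot h/c
+(\eps^\alpha+\eps^\beta)(h+z^\alpha-z^\beta)\Big]dt.
\]
The terms containing $h$ or $\dot h$ cancel by \eqref{eq:weak}, applied at both
nodes. By \eqref{eq:degree}, what remains is \eqref{eq:compare}.

\textit{Step 2: the sign.} By the binomial series,
\[
\xi(\tau)-\xi(0)=\theta_0\Big(1-\sqrt{1-c\tau/\theta_0^2}\,\Big)
\]
has non-negative Taylor coefficients and radius of convergence
$\theta_0^2/c>1$. Exponentiating, for $t\ge0$ and $|\tau|\le1$ we have
$e^{\xi(\tau)t}=\sum_{n\ge0}p_n(t)\tau^n$, with $p_n(t)\ge0$ and
$p_0(t)=e^{\xi_0t}$. Since $gv_\ell=\lambda_\ell v_\ell$ and
$\sum_{\ell=0}^L(1-\lambda_\ell)v_\ell=m(1-\delta)$, it follows that
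\[
\eps_t=\sum_{\ell=0}^Le^{\xi_\ell t}(1-\lambda_\ell)v_\ell
=m\sum_{n\ge0}p_n(t)\,g^n(1-\delta),
\]
where $g^n$ is the $n$th power of the operator $g$. This operator preserves
non-negativity, and $1-\delta\ge0$. Keeping only the term $n=0$ gives
\begin{equation}\label{eq:sign}
m\,\eps^\alpha_t\ge m^2e^{\xi_0t}\big(1-\delta(\alpha)\big)\ge0,
\end{equation}
which proves the last claim.
\end{proof}

Assumption (A5) of FGC states that $\theta_k+\theta_\ell=\rho/2$ for all
$k,\ell\in\{1,\dots,L\}$. We leave the constant free.

\medskip
\noindent\textbf{Assumption (A5$'$).} The sum $\theta_k+\theta_\ell$ has the
same value for all $k,\ell\in\{1,\dots,L\}$. Equivalently, as $\theta$ is
injective, $\lambda_1,\dots,\lambda_L$ have a common value $\lambda$.

\begin{thm}\label{thm:main}
Under (A2), (A3) and (A5$'$), for all $\alpha,\beta\in[0,1]$,
\[
J(\alpha)<J(\beta)\quad\Longleftrightarrow\quad\delta(\alpha)>\delta(\beta).
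\]
In particular, a node is a strict local maximum of the degree if and only if it
is a strict local minimum of the equilibrium cost.
\end{thm}

\begin{proof}
By (A5$'$), identity \eqref{eq:compare} reads
$J(\beta)-J(\alpha)=\kappa_{\alpha\beta}(\lambda)(\delta(\alpha)-\delta(\beta))$.
Equal degrees give equal costs. If the degrees differ, then
$\kappa_{\alpha\beta}(\lambda)>0$.
\end{proof}

\begin{remark}
Proposition~8 of FGC assumes (A2), (A3) and (A5), together with (A1)
$\lambda_\ell<1$, (A4) $\langle1,f_\ell\rangle<0$, and twice differentiable
eigenfunctions with $f_\ell''(\alpha^*)>0$ at the node $\alpha^*$ considered.
Since (A5) implies (A5$'$), it is contained in Theorem~\ref{thm:main}.
Assumption (A5) fails whenever $L\ge1$, because $\theta_\ell\ge\rho/2$. On the
other hand, $g(\alpha,\beta)=16\alpha(1-\alpha)\beta(1-\beta)$, with the single
non-zero eigenvalue $8/15$, satisfies (A5$'$) and all the other conditions just
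listed on the graphon. Its cost is smallest at $\alpha^*=1/2$.
\end{remark}

The proof in FGC uses that all the $f_\ell'$ vanish at $\alpha^*$. This does
not follow from the vanishing of the single sum $\delta'(\alpha^*)$. If it is
assumed instead, positive eigenvalues may be distinct, as the next statement
shows.

\begin{prop}\label{prop:common}
Assume (A2) with $L\ge1$, and (A3). A node $\alpha^*$ that is a strict local
maximum of every $d_\ell$ is a strict local maximum of the degree and a strict
local minimum of the cost. This applies when, for every $\ell$,
$\lambda_\ell>0$, $\langle1,f_\ell\rangle<0$ and
$f_\ell'(\alpha^*)=0<f_\ell''(\alpha^*)$.
\end{prop}

\begin{proof}
For $\beta\neq\alpha^*$ near $\alpha^*$, all the differences
$d_\ell(\alpha^*)-d_\ell(\beta)$ are positive. Hence
$\delta(\beta)<\delta(\alpha^*)\le1$, and every term of \eqref{eq:compare} with
$\alpha=\alpha^*$ is positive. The last conditions give
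$d_\ell'(\alpha^*)=0>d_\ell''(\alpha^*)$.
\end{proof}

Finally, the theorem of FGC becomes false if (A5) is deleted with nothing in
its place.

\begin{example}
Assume (A3). With $s=2\alpha-1$, let
\[
\phi_1=9+4s-3s^2,\qquad \phi_2=(2-5s)(1+s),\qquad
g(\alpha,\beta)=\frac{\phi_1(\alpha)\phi_1(\beta)+\phi_2(\alpha)\phi_2(\beta)}{150}.
\]
We have $2\le\phi_1\le31/3$ and $-6\le\phi_2\le5/2$. Also $\phi_2<0$ only for
$s>2/5$, where $\phi_1\ge10$. Thus $0<g<1$. Direct integration gives
\[
\langle\phi_1,\phi_2\rangle=0,\quad \|\phi_1\|^2=\tfrac{1052}{15},\quad
\|\phi_2\|^2=\tfrac{16}{3},\quad \langle1,\phi_1\rangle=8,\quad
\langle1,\phi_2\rangle=\tfrac13.
\]
So (A1), (A2) and (A4) hold with $f_\ell=-\phi_\ell/\|\phi_\ell\|$ and
$\lambda_\ell=\|\phi_\ell\|^2/150$, and $f_\ell''>0$ everywhere. The degree
$\delta=(218+93s-77s^2)/450$ has a strict maximum at the node $\alpha^*$ given
by $s=93/154$, where $d_1'=-d_2'\neq0$. Write
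$\kappa=\kappa_{\alpha^*\alpha^*}$. Dividing \eqref{eq:compare} by
$\beta-\alpha^*$ and letting $\beta\to\alpha^*$ yields
\[
J'(\alpha^*)=\big(\kappa(\lambda_2)-\kappa(\lambda_1)\big)\,d_1'(\alpha^*).
\]
The function $\xi$ is strictly increasing, and so is $\kappa$, by
\eqref{eq:sign} and $\delta<1$. Since $\lambda_1\neq\lambda_2$, we get
$J'(\alpha^*)\neq0$. The node of maximal degree is not a local minimum of the
cost.
\end{example}

\section{Conclusion}

For finite rank graphons and constant non-zero initial means, the cost
difference between two nodes of different degrees is a combination, with
positive weights, of the spectral components of their degree difference. When
the non-zero eigenvalues coincide, so do the weights, and the cost orders the
nodes in reverse order of degree. When they are distinct, a common strict local
maximum of the components is still a strict local minimum of the cost, but a
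maximum of the degree alone need not be.

\end{document}
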